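# Entropy-Regularized Combinatorial Bandit and its Minimax Regret at Every Diversity Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin, Chen and Zhu introduced the contextual combinatorial bandit in order to recommend diverse sets. Their reward for a set of $k$ items is a sum of unknown linear scores plus $\lambda$ times a log-determinant entropy of the item features. The best known regret bound for this reward, $\tilde O(d\sqrt{kn}+dk)$ after $n$ rounds in dimension $d$, is the same for every $\lambda$. We ask whether rewarding diversity makes the user's preference cheaper to learn, and by how much.

Let $\tau=\min\{1,1/\lambda+d/k\}$. For non-degenerate features with an intercept, $k\ge d$, $d$ above an absolute constant, and $n$ above a polynomial threshold, we prove that the minimax regret is
$$\tilde\Theta\Big(\sqrt{dkn\cdot\min\{d\tau,\ d^2\tau^2\}}\Big).$$
When $\lambda\ge k/d$, this equals $d^{3/2}\sqrt n$ for $k\le d^2$ and $d^{5/2}\sqrt{n/k}$ for $k\ge d^2$. Thus the total regret eventually *decreases* as more items are recommended. Once $\tau\le1/20$, the rate is attained by a deterministic algorithm with no exploration bonus. We also determine the rate without an intercept, and show that there is no gain without non-degeneracy.

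## 1 Introduction

In a contextual combinatorial bandit, a learner repeatedly selects a set of arms, called a *super arm*, and observes a noisy linear score for each selected arm. Qin, Chen and Zhu [15] proposed this model for recommending movies to a new user. To discourage redundant lists, they added to the scores the entropy regularizer of [16], with a weight $\lambda$.

The regularizer does not involve the unknown preference, so it cancels in the existing regret analyses [15, 17]. Yet it is the log-determinant of a design matrix, which is also how those analyses measure information. A user who wants diverse movies is asking for an informative experiment. This suggests a question: *how does the optimal regret depend on the diversity weight?*

The regularizer has two effects. It makes every optimal super arm cover all directions of the feature space. Being strictly concave, it also forces competing super arms to have similar design matrices, so that confusing them costs little. The second effect is limited by the fact that arms cannot be selected fractionally. We show that this limit determines the regret, through the quantities
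$$\tau=\min\Big\{1,\ \frac1\lambda+\frac dk\Big\},\qquad \Gamma=\min\{d\tau,\ d^2\tau^2\}.\tag{1.1}$$
Informally, $\tau$ is the largest leverage of an arm whose selection is in doubt, and $\Gamma$ is the log-determinant lost by rounding such arms.

Our contributions are the following. (i) We show that for $\tau\le1/20$, playing the best super arm for the current estimate has regret $\tilde O(\sqrt{dkn\Gamma}+dk)$.[^1] This improves the leading term of [17] by a factor of order $\sqrt{d/\Gamma}$. (ii) We prove a matching lower bound for every $\lambda>0$ and all $k\ge d\ge d_0$, where $d_0$ is an absolute constant. (iii) We determine what happens when either of our two assumptions on the features is removed.

[^1]: $\tilde O$ and $\tilde\Theta$ hide factors that are polylogarithmic in the parameters.

## 2 Related Work

The C²UCB algorithm of [15] has $\tilde O(\sqrt n)$ regret for monotone Lipschitz rewards. Takemura et al. [17] sharpened the bound to $\tilde O(d\sqrt{kn}+dk)$ for a class that explicitly includes the entropy-regularized reward. Their matching lower bound uses linear rewards, which is the case $\lambda=0$. Other bandit models of diversity use submodular coverage [20] or a choice model [1], and measure regret against a fraction of the optimum.

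Several works connect regularization with exploration. The closest is by Foster et al. [8], who sample a single arm from a distribution that optimizes an estimated linear objective plus a log-determinant barrier. There the barrier is a tool of the algorithm. Here it is part of the reward, and the decision is a set, so rounding matters. Wang et al. [18] observed that greedy log-determinant maximization resembles the LinUCB bonus. Play without a bonus has been analyzed for diversity-aware mixtures of generative models [14] and for KL-regularized policies [19], both of which have continuous decisions. It also succeeds when the contexts are sufficiently random [3, 10]. Our contexts may be adversarial.

Our proofs borrow the exchange argument for D-optimal design [7, 13], rounding by linear dependence [2, 4], the online Newton step [9] with a least-squares recursion in the style of [12], and Assouad's hypercube method as used for linear bandits [6, Ch. 24]. To our knowledge, the stability bound for optimal super arms (Lemma 4.3) and the matching construction (Section 5) are new.

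## 3 Entropy-Regularized Combinatorial Bandit

On round $t\in[n]$, the learner sees feature vectors $\mathbf x_t(1),\dots,\mathbf x_t(m)$ in the unit ball of $\mathbb R^d$. The number $m\ge k$ is arbitrary, and different arms may have equal features. The learner plays a super arm $S_t\subseteq[m]$ of size $k$ and observes
$$r_t(i)=\theta_*^T\mathbf x_t(i)+\epsilon_t(i),\qquad i\in S_t.$$
Here $\theta_*$ is unknown with $\|\theta_*\|\le1$. Given the past, the noises are independent, centered and 1-sub-Gaussian.

Omitting the round index, we write
$$\mathbf x(S)=\sum_{i\in S}\mathbf x(i),\qquad \mathbf G(S)=\sum_{i\in S}\mathbf x(i)\mathbf x(i)^T,\qquad \mathbf M(S)=\sigma^2\mathbf I+\mathbf G(S),$$
where $\sigma>0$ is a known smoothing parameter. The expected reward under a preference $\theta$ is
$$f_\theta(S)=\theta^T\mathbf x(S)+\frac\lambda2\log\det\mathbf M(S).\tag{3.1}$$
The reward in [15, Eq. (5.3)] uses the $k\times k$ Gram matrix in place of $\mathbf G(S)$. By Sylvester's identity, the two rewards differ by a constant.

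We study the regret against the true optimum,
$$\mathrm{Reg}(n)=\mathbb E\sum_{t=1}^n\Big[\max_Sf_{\theta_*}(S)-f_{\theta_*}(S_t)\Big],$$
and give the learner an exact maximization oracle ($\alpha=1$ in [15]). Exact maximization is NP-hard in general [11], so our results concern the statistical cost of learning. We consider two assumptions on the arms of each round.

**Width** For every unit vector $\mathbf v$, some arm has $|\mathbf v^T\mathbf x_t(i)|\ge\sigma$. In other words, the smoothing does not hide any direction from the regularizer. Every spanning set of features satisfies this for small enough $\sigma$.

**Intercept** There is a vector $\mathbf a_t$ with $\mathbf a_t^T\mathbf x_t(i)=1$ for all $i$. This holds if the rating model has a user bias term, or if the features are topic distributions.

We write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^T\mathbf A\mathbf v$. For a positive definite $\mathbf A$ with eigenvalues $\mu_j$, we let
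$$\Psi(\mathbf A)=\operatorname{tr}(\mathbf A-\mathbf I)-\log\det\mathbf A=\sum_j\psi(\mu_j),\qquad \psi(\mu)=\mu-1-\log\mu.$$
Elementary calculus gives
$$\psi(\mu)\ge\frac{(\mu-1)^2}{2(\mu+1)},\qquad \mu\le2\psi(\mu)+2,\qquad \psi(\mu)\le(\mu-1)^2\ \text{ for }\mu\ge\tfrac12.\tag{3.2}$$

## 4 Algorithm and Regret Analysis

Algorithm 1 is C²UCB with the confidence bonus deleted and the estimate kept in the unit ball. It has no tuning parameter, and ties may be broken arbitrarily.

**Algorithm 1** Plug-in play

1. Initialize $\mathbf V_0\leftarrow\mathbf I$ and $\hat\theta_1\leftarrow\mathbf 0$.
2. For $t=1,\dots,n$:
   - Play $S_t\in\arg\max_Sf_{\hat\theta_t}(S)$ and observe $\{r_t(i)\}_{i\in S_t}$.
   - $\mathbf V_t\leftarrow\mathbf V_{t-1}+\mathbf G(S_t)$.
   - $\theta'\leftarrow\hat\theta_t+\mathbf V_t^{-1}\sum_{i\in S_t}\big(r_t(i)-\hat\theta_t^T\mathbf x_t(i)\big)\mathbf x_t(i)$.
   - $\hat\theta_{t+1}\leftarrow\arg\min_{\|\theta\|\le1}\|\theta-\theta'\|_{\mathbf V_t}$.

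**Theorem 4.1.** (Regret of Algorithm 1). *Suppose that $\tau\le1/20$ and that the width assumption holds. Let $\gamma=\Gamma$ if the intercept assumption holds, and $\gamma=1+d\tau$ otherwise. Then, for all $n\ge1$,*
$$\mathrm{Reg}(n)\le230\sqrt{\gamma kn\Lambda}+19k\Lambda,\qquad\text{where }\Lambda=d\log(1+nk/d).$$

### 4.1 Proof of Theorem 4.1

Throughout the proof, $\tau=1/\lambda+d/k\le1/20$ and all preference vectors lie in the unit ball. We first show that an optimal super arm covers the arms it leaves out.

**Lemma 4.1.** *Let $S$ maximize $f_\theta$, and let $\ell_i=\|\mathbf x(i)\|^2_{\mathbf M(S)^{-1}}$. Then $\ell_j\le5\tau$ for all $j\notin S$. Under the width assumption, $\mathbf M(S)\preceq2\mathbf G(S)$.*

*Proof.* Let $r_i=\theta^T\mathbf x(i)\in[-1,1]$. Exchanging $i\in S$ for $j\notin S$ multiplies the determinant by
$$(1+\ell_j)(1-\ell_i)+\big(\mathbf x(i)^T\mathbf M(S)^{-1}\mathbf x(j)\big)^2.$$
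Optimality of $S$ therefore gives
$$r_j-r_i+\frac\lambda2\big[\log(1+\ell_j)+\log(1-\ell_i)\big]\le0.\tag{4.1}$$
Since $\sum_{i\in S}\ell_i\le d$, some $i\in S$ has $\ell_i\le d/k$. Hence $\log(1+\ell_j)\le4/\lambda+2d/k\le4\tau$, and so $\ell_j\le5\tau$.

For a unit vector $\mathbf v$, take an arm $j$ with $|\mathbf v^T\mathbf x(j)|\ge\sigma$. If $j\in S$, then $\mathbf v^T\mathbf G(S)\mathbf v\ge\sigma^2$. Otherwise $\sigma^2\le\ell_j\|\mathbf v\|^2_{\mathbf M(S)}\le\frac14\|\mathbf v\|^2_{\mathbf M(S)}$, which gives the same conclusion. ∎

The following standard rounding facts are used in both the upper and the lower bound.

**Lemma 4.2.** *(a) For any finite list of vectors $\mathbf v_e\in\mathbb R^D$ of norm at most $B$, there are signs with $\|\sum_e\pm\mathbf v_e\|^2\le DB^2$.*

*(b) Let $\mathbf v\in\mathbb R^D$ be a finitely supported random vector of norm at most $B$, and let $K\ge1$. There are $K$ points of its support, with repetition allowed, whose average is within squared distance $\min\{K,D+1\}B^2/K^2$ of $\mathbb E\mathbf v$.*

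*Proof.* (a) A vertex of the polytope $\{a:|a_e|\le1,\ \sum_ea_e\mathbf v_e=0\}$ has at most $D$ coordinates in $(-1,1)$. Round these to $\pm1$ independently and without bias. The expected squared norm of the sum is at most $DB^2$.

(b) By Carathéodory's theorem, $\mathbb E\mathbf v$ is a convex combination $\sum_ep_e\mathbf v_e$ of at most $D+1$ support points. Take $\lfloor Kp_e\rfloor$ copies of each. At most $\min\{K,D+1\}$ points remain to be chosen. Draw them independently, with probabilities proportional to the fractional parts of $Kp_e$. The average is unbiased, and its variance obeys the stated bound. ∎

Next, we show that two optimal super arms have similar design matrices unless their rewards are far apart.

**Lemma 4.3.** *Let $S$ maximize $f_\theta$ and $T$ maximize $f_{\theta'}$, and put $g=f_\theta(S)-f_\theta(T)\ge0$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\mathbf A=\mathbf M(S)^{-1/2}\mathbf M(T)\mathbf M(S)^{-1/2}$. Then*
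$$\chi:=\max_j\frac{(\mu_j-1)^2}{\mu_j+1}\le\frac{32g}\lambda+1600\,\Gamma.$$

*Proof.* Match the arms $i\in S\setminus T$ with the arms $j\in T\setminus S$ arbitrarily. In the notation of Lemma 4.1, each pair satisfies
$$r_j-r_i+\frac\lambda2(\ell_j-\ell_i)\le\frac\lambda2\Big(\frac52\tau\ell_j+9\tau\ell_i\Big).$$
Indeed, if $\ell_i\ge9\tau$, the left side is at most $2-2\lambda\tau\le0$. If $\ell_i<9\tau$, we apply (4.1) with $\log(1+\ell_j)\ge\ell_j-\ell_j^2/2$ and $\log(1-\ell_i)\ge-\ell_i-\ell_i^2$.

Summing over pairs, we have $\sum(\ell_j-\ell_i)=\operatorname{tr}(\mathbf A-\mathbf I)$ and $\sum\ell_i\le d$. By (3.2), also $\sum\ell_j\le\operatorname{tr}\mathbf A\le2\Psi(\mathbf A)+2d$. Therefore
$$-g=\sum(r_j-r_i)+\frac\lambda2\big[\operatorname{tr}(\mathbf A-\mathbf I)-\Psi(\mathbf A)\big]\le\frac\lambda2\big[(5\tau-1)\Psi(\mathbf A)+14d\tau\big].$$
Using $5\tau\le1/2$ and (3.2), we obtain
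$$\chi\le2\Psi(\mathbf A)\le8g/\lambda+56d\tau.\tag{4.2}$$
If $d\tau\ge1/10$, then $d\tau\le10\Gamma$ and we are done.

Now let $d\tau<1/10$, so that $\Gamma=d^2\tau^2$. Put $\bar{\mathbf M}=(\mathbf M(S)+\mathbf M(T))/2$ and $\mathbf z_i=\bar{\mathbf M}^{-1/2}\mathbf x(i)$. Lemma 4.1, applied to both $S$ and $T$, gives $\|\mathbf z_i\|^2\le10\tau$ for every matched arm. Thus $\|\mathbf z_j\mathbf z_j^T-\mathbf z_i\mathbf z_i^T\|_F^2\le200\tau^2$ for each pair. By Lemma 4.2(a), there are signs for which
$$\mathbf Z=\frac12\sum\pm(\mathbf z_j\mathbf z_j^T-\mathbf z_i\mathbf z_i^T)\quad\text{satisfies}\quad\|\mathbf Z\|_F^2\le50\Gamma\le\frac12.$$

Form $S_+$ from $S$ by performing the exchanges with sign $+$, and form $S_-$ by performing the others. Then
$$\mathbf M(S_\pm)=\bar{\mathbf M}^{1/2}(\mathbf I\pm\mathbf Z)\bar{\mathbf M}^{1/2},\qquad \mathbf x(S_+)+\mathbf x(S_-)=\mathbf x(S)+\mathbf x(T).$$
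The inequality $2f_\theta(S)\ge f_\theta(S_+)+f_\theta(S_-)$ becomes
$$\frac{2g}\lambda\ge\sum_j\log\frac{(1+\mu_j)^2}{4\mu_j}+\log\det(\mathbf I-\mathbf Z^2)\ge\sum_j\Big(\frac{\mu_j-1}{\mu_j+1}\Big)^2-100\Gamma.$$
If all $\mu_j\le15$, multiplying by 16 proves the lemma. Otherwise $\chi\ge\max_j\mu_j-3>12>112d\tau$, and (4.2) gives $\chi\le16g/\lambda$. ∎

We can now bound the regret of one round by the estimation error on the super arm that is played.

**Lemma 4.4.** *Under the assumptions of Theorem 4.1, let $S$ maximize $f_\theta$ and put $w=\|\theta_*-\theta\|_{\mathbf M(S)}$. Then*
$$\max_Tf_{\theta_*}(T)-f_{\theta_*}(S)\le\min\big\{4k,\ 80w\sqrt{k\gamma}+32kw^2/\lambda\big\}.$$

*Proof.* Let $T$ maximize $f_{\theta_*}$, let $\Delta=\mathbf x(T)-\mathbf x(S)$, and take $g,\mathbf A,\chi$ from Lemma 4.3. The regret equals $(\theta_*-\theta)^T\Delta-g$, which is at most $4k$.

Suppose that there is an intercept $\mathbf a$. Then $\Delta=(\mathbf M(T)-\mathbf M(S))\mathbf a$. The width assumption in the direction of $\mathbf a$ gives $\sigma\|\mathbf a\|\le1$, so $\|\mathbf a\|^2_{\mathbf M(S)}=\|\mathbf a\|^2_{\mathbf M(T)}\le k+1\le2k$. With $\mathbf u=\mathbf M(S)^{1/2}\mathbf a$, we get
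$$\|\Delta\|^2_{\mathbf M(S)^{-1}}=\mathbf u^T(\mathbf A-\mathbf I)^2\mathbf u\le\chi\,\mathbf u^T(\mathbf A+\mathbf I)\mathbf u\le4k\chi.$$

Without an intercept, Cauchy–Schwarz gives $(\mathbf v^T\Delta)^2\le2k\,\mathbf v^T(\mathbf M(S)+\mathbf M(T))\mathbf v$ for all $\mathbf v$. Hence
$$\|\Delta\|^2_{\mathbf M(S)^{-1}}\le2k(1+\max_j\mu_j)\le2k(\chi+4).$$

In both cases, Lemma 4.3 yields $\|\Delta\|^2_{\mathbf M(S)^{-1}}\le128kg/\lambda+6400k\gamma$. The regret is therefore at most $80w\sqrt{k\gamma}+w\sqrt{128kg/\lambda}-g$. Maximizing over $g\ge0$ completes the proof. ∎

*Proof.* (Theorem 4.1) Write $\mathbf G_t=\mathbf G(S_t)$ and $\mathbf e_t=\hat\theta_t-\theta_*$. Call round $t$ *regular* if $\mathbf G_t\preceq\mathbf V_{t-1}$. Every other round at least doubles $\det\mathbf V_t$, and $\log\det\mathbf V_n\le\Lambda$. By Lemma 4.4, these other rounds cost at most $4k\Lambda/\log2$ in total.

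Before projection, the new error is $\mathbf V_t^{-1}\big(\mathbf V_{t-1}\mathbf e_t+\sum_{i\in S_t}\epsilon_t(i)\mathbf x_t(i)\big)$. Projection does not increase its $\mathbf V_t$-norm. Taking the expectation over the noise of round $t$ gives
$$\mathbb E_t\|\mathbf e_{t+1}\|^2_{\mathbf V_t}\le\mathbf e_t^T\mathbf V_{t-1}\mathbf V_t^{-1}\mathbf V_{t-1}\mathbf e_t+\operatorname{tr}(\mathbf V_t^{-1}\mathbf G_t).$$

Let $\mathbf H=\mathbf V_{t-1}^{-1/2}\mathbf G_t\mathbf V_{t-1}^{-1/2}$. We always have $(\mathbf I+\mathbf H)^{-1}\preceq\mathbf I$ and $\operatorname{tr}(\mathbf H(\mathbf I+\mathbf H)^{-1})\le\log\det(\mathbf I+\mathbf H)$. On a regular round, we also have $(\mathbf I+\mathbf H)^{-1}\preceq\mathbf I-\mathbf H/2$. Thus
$$\mathbb E_t\|\mathbf e_{t+1}\|^2_{\mathbf V_t}\le\|\mathbf e_t\|^2_{\mathbf V_{t-1}}-\tfrac12\|\mathbf e_t\|^2_{\mathbf G_t}\mathbb 1\{t\text{ regular}\}+\log\frac{\det\mathbf V_t}{\det\mathbf V_{t-1}}.$$
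Telescoping, and using Lemma 4.1 and $\Lambda\ge1$, we obtain
$$\mathbb E\sum_{t\text{ regular}}\|\mathbf e_t\|^2_{\mathbf M(S_t)}\le4(1+\Lambda)\le8\Lambda.$$
Lemma 4.4 and Cauchy–Schwarz now give
$$\mathrm{Reg}(n)\le80\sqrt{8\gamma kn\Lambda}+256k\Lambda/\lambda+4k\Lambda/\log2.$$
Since $\lambda\ge20$, the theorem follows. ∎

## 5 Lower Bound

In this section, we show that the leading term of Theorem 4.1 is optimal in $n$, $k$, $d$ and $\lambda$ simultaneously, up to its logarithm.

**Theorem 5.1.** (Regret of any learner). *There are absolute constants $c_0,C_0,d_0>0$ with the following property. Let $k\ge d\ge d_0$, $\lambda>0$, $0<\sigma\le1/(2\sqrt d)$ and $n\ge C_0k^3(1+\lambda^{-2})$. For every learner:*

*(a) some instance satisfying both assumptions has $\mathrm{Reg}(n)\ge c_0\sqrt{dkn\Gamma}$;*

*(b) some instance satisfying the width assumption has $\mathrm{Reg}(n)\ge c_0\sqrt{dkn(1+d\tau)}$.*

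*The instances have dimension at most $d$, standard Gaussian noise, and the same arms on every round.*

The difficulty is that a concave regularizer rewards hedging. We need an instance in which every good super arm nevertheless commits to a sign in many coordinates.

We use three kinds of arms. *Switches* have a rounding error that vanishes only when many of them take a common sign, and a common sign creates an unwanted correlation between two coordinates. *Followers* can cancel this correlation, but only by shifting their mean in a third coordinate, on which the preference is unknown. *Anchors* complete the design matrix to a target value.

### 5.1 The Instance

Let $\kappa>0$ be a small absolute constant, fixed in Section 5.2, and let $d_0$ be large in terms of $\kappa$. Until $\kappa$ is fixed, constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on it. Since $k\ge d$, we have $\tau\ge d/k$. Set
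$$\beta=\tau/512,\qquad R=\lfloor1/\tau\rfloor,\qquad D=\lfloor d/16\rfloor.$$
Let $p\ge3$ be the largest odd integer not exceeding $\min\{\kappa d,1/(8\beta)\}$. Let $N$ be the least multiple of $p$ that is at least $\kappa d$ and has the parity of $k$. Put $\delta=\beta\sqrt p$. Then
$$\kappa d\le N\le3\kappa d,\qquad \delta^2\le2^{-12}\tau,\qquad N\delta^2=\Omega(\min\{N\tau,N^2\tau^2\}).\tag{5.1}$$
We identify each $l\in[N]$ with a pair $(g,j')\in[N/p]\times\mathbb Z_p$.

**Coordinates.** Let $\mathcal Z=\mathcal W\oplus\mathcal U\oplus\mathcal V\oplus\mathcal Y\oplus\mathcal J$. Here $\mathcal U,\mathcal V,\mathcal Y$ are copies of $\mathbb R^N$ and $\mathcal J=\mathbb R^D$. The space $\mathcal W$ is the direct sum, over $g\in[N/p]$, of two copies $\mathcal W_g,\mathcal W'_g$ of $\mathbb R^{p-1}$. The dimension $D'$ of $\mathcal Z$ lies in $[D,2D]$. Define
$$k_1=2RD'+Np,\qquad k_2=k-k_1.$$
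We have $2RD'\le k/4$ and $Np\le192\kappa k$. Hence $k_2\in[k/2,k]$. Moreover, $k_2$ is even and $k_1\ge D/\tau$.

Choose $\mathbf w_j\in\mathbb R^{p-1}$, $j\in\mathbb Z_p$, with Gram matrix $\Pi=\mathbf I-\mathbf 1\mathbf 1^T/p$. They satisfy $\sum_j\mathbf w_j=0$ and $\sum_j\mathbf w_j\mathbf w_j^T=\mathbf I$. With $K=k_2/2$, choose unit vectors $\phi_1,\dots,\phi_K\in\mathbb R^D$ such that $\sum_t\phi_t\phi_t^T=(K/D)\mathbf I$. Such tight frames exist whenever $K\ge D$ [5].

**Arms.** Each arm is described by a vector $\mathbf z\in\mathcal Z$. Its feature vector is $(\frac12,0,\sqrt R\,\mathbf z)$ for a switch or an anchor, and $(0,\frac12,\sqrt R\,\mathbf z)$ for a follower. Components not listed are zero. The parameter $\omega\in[0,1/4]$ is chosen below.

- There is a *switch* for each $l=(g,j')$, $j\in\mathbb Z_p$ and $s=\pm1$, with
$$\mathbf z=\sqrt\beta\,\big(\mathbf w_j,\ \mathbf w_{j+j'},\ s\mathbf e_l,\ -\mathbf e_l/\sqrt p\big)\in\mathcal W_g\oplus\mathcal W_g'\oplus\mathcal U\oplus\mathcal V.$$
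- There is a *follower* for each $\mathbf u,\mathbf y\in\{\pm1\}^N$, $t\in[K]$ and choice of sign, with
$$\mathbf z=k_2^{-1/2}\big(\tfrac12\mathbf u,\ \tfrac12\mathbf u\circ\mathbf y,\ \sqrt\kappa\,\mathbf y,\ \pm\sqrt{\omega D}\,\phi_t\big)\in\mathcal U\oplus\mathcal V\oplus\mathcal Y\oplus\mathcal J,$$
where $\circ$ is the entrywise product.
- For each coordinate $c$ of $\mathcal Z$ and each sign, there are $R$ *anchors* with $\mathbf z=\pm\sqrt{\nu_c/(2R)}\,\mathbf e_c$. Here $\nu_c=1-\sigma^2/R-\pi_c\in[1/2,1]$, with $\pi_c$ as follows.

| Block of $c$ | $\mathcal W$ | $\mathcal U$ | $\mathcal V$ | $\mathcal Y$ | $\mathcal J$ |
|---|---|---|---|---|---|
| $\pi_c$ | $\beta p$ | $\beta p+\frac14$ | $\beta+\frac14$ | $\kappa(1-16\delta^2)$ | $\omega$ |

**Base preference.** Let $\mathbf M_0=\operatorname{diag}(\sigma^2+k_1/4,\ \sigma^2+k_2/4,\ R,\dots,R)$. The value of $\|\mathbf x\|^2_{\mathbf M_0^{-1}}$ for switches and for followers is, respectively,
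$$\ell_1=\beta\Big(3-\frac1p\Big)+\frac1{k_1+4\sigma^2}\in[2\beta,4\beta],\qquad \ell_2=\frac{N/2+\kappa N+\omega D}{k_2}+\frac1{k_2+4\sigma^2}.$$
At $\omega=0$ we have $\ell_2\le12\kappa\tau\le2\beta$. At $\omega=1/4$ we have $\ell_2\ge d/(128k)\ge4\beta-1/(128\lambda)$. We can therefore fix $\omega$ so that $0\le\ell_1-\ell_2\le1/(128\lambda)$. Let $\theta_0=(0,\lambda(\ell_1-\ell_2),\mathbf 0)$, which has norm at most $1/128$.

All arms have $R\|\mathbf z\|^2\le1/2$, so the features lie in the unit ball. The vector $(2,2,\mathbf 0)$ is an intercept. The convex hull of the features and their negatives contains half of each coordinate vector: average all followers, or take half the sum or half the difference of two opposite anchors. Hence the width assumption holds for $\sigma\le1/(2\sqrt d)$.

Finally, $\theta_0^T\mathbf x+\frac\lambda2\|\mathbf x\|^2_{\mathbf M_0^{-1}}$ equals $\frac\lambda2\ell_1$ for every switch and follower. For an anchor it equals $\frac\lambda2(\ell_1+\rho(\mathbf z))$, where
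$$\rho(\mathbf z)=\|\mathbf z\|^2-\beta(3-1/p)\ge\|\mathbf z\|^2/2\ge1/(8R).$$
Let $\mathbf A(S)=\mathbf M_0^{-1/2}\mathbf M(S)\mathbf M_0^{-1/2}$. Substituting $\log\det\mathbf A=\operatorname{tr}(\mathbf A-\mathbf I)-\Psi(\mathbf A)$ in (3.1), we find
$$f_{\theta_0}(S)=\text{const}-\frac\lambda2\Phi(S),\qquad \Phi(S)=\Psi(\mathbf A(S))+\sum_{\text{anchors}\notin S}\rho(\mathbf z).\tag{5.2}$$

### 5.2 Proof of Theorem 5.1

We begin by exhibiting a super arm with small $\Phi$.

**Lemma 5.1.** *Some super arm $S$ has $\Phi(S)=O(\kappa N\delta^2)$.*

*Proof.* Let all entries of $\mathbf u,\mathbf y\in\{\pm1\}^N$ be independent, with $\mathbb Eu_l=0$ and $\mathbb Ey_l=4\delta$. Consider $\zeta=(\frac12\mathbf u,\frac12\mathbf u\circ\mathbf y,\sqrt\kappa\mathbf y)$. Its mean $\zeta_0$ has $\|\zeta_0\|^2=16\kappa N\delta^2$, and $\|\zeta-\zeta_0\|^2\le N$ always. Its covariance $\Sigma$ has diagonal entries $\frac14$ on $\mathcal U\oplus\mathcal V$ and $\kappa(1-16\delta^2)$ on $\mathcal Y$. Its only other nonzero entries equal $\delta$ and link $\mathcal U_l$ with $\mathcal V_l$.

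Apply Lemma 4.2(b) to $\big(\sqrt N(\zeta-\zeta_0),\ (\zeta-\zeta_0)(\zeta-\zeta_0)^T\big)$, which has dimension $O(N^2)$ and squared norm at most $2N^2$. We obtain points $\zeta_1,\dots,\zeta_K$ with squared error at most
$$\eta=O(\min\{N^2/k,\ N^4/k^2\})=O(\kappa N\delta^2),$$
where we used $N/k\le3\kappa\tau$ and (5.1). Let $\bar\zeta$ and $\hat\Sigma$ be their empirical mean and covariance. Since $\|\bar\zeta-\zeta_0\|^4\le N\|\bar\zeta-\zeta_0\|^2\le\eta$, we have
$$\|\hat\Sigma-\Sigma\|_F\le2\sqrt\eta,\qquad\|\bar\zeta\|^2=O(\kappa N\delta^2).$$

Let $S$ consist of all anchors, all switches with $s=+1$, and, for each $t\in[K]$, the two followers given by $\zeta_t$ and $\pm\phi_t$. Then $|S|=k_1+k_2=k$.

Let $\mathbf P_{\rm sw}$ be the sum of $\mathbf z\mathbf z^T$ over these switches. Its diagonal is $\beta p$ on $\mathcal W\oplus\mathcal U$ and $\beta$ on $\mathcal V$. Because $\sum_j\mathbf w_j=0$, its only other nonzero entries equal $-\delta$ and link $\mathcal U_l$ with $\mathcal V_l$. Thus $\mathbf P_{\rm sw}+\Sigma+\omega\mathbf I_{\mathcal J}=\operatorname{diag}(\pi)$, and
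$$\mathbf A(S)=\begin{pmatrix}\mathbf I_2&\mathbf Q^T\\ \mathbf Q&\mathbf P\end{pmatrix},\qquad\mathbf P=\mathbf I+(\hat\Sigma-\Sigma)+\bar\zeta\bar\zeta^T.$$
The columns of $\mathbf Q$ are
$$\mathbf q_1=\frac{\sum_{\text{switches}\in S}\mathbf z}{\sqrt{k_1+4\sigma^2}},\qquad\mathbf q_2=\sqrt{\frac{k_2}{k_2+4\sigma^2}}\ \bar\zeta.$$
From $k_1\ge D/\tau$ and $p\le\kappa d$, we get $\|\mathbf q_1\|^2\le N\beta(p^2+p)/k_1=O(\kappa N\delta^2)$.

Let $\mathbf C=\mathbf P-\mathbf Q\mathbf Q^T$. By Cauchy–Schwarz, $\mathbf q_1\mathbf q_1^T\preceq\mathbf P_{\rm sw}\preceq\mathbf I$, and $\mathbf q_2\mathbf q_2^T$ is dominated by the followers' contribution to $\mathbf P$. Hence $\mathbf C\succeq\operatorname{diag}(\nu)\succeq\mathbf I/2$. Also,
$$\mathbf C-\mathbf I=(\hat\Sigma-\Sigma)+\frac{4\sigma^2}{k_2+4\sigma^2}\bar\zeta\bar\zeta^T-\mathbf q_1\mathbf q_1^T.$$
Since $4\sigma^2\le1$, $\|\bar\zeta\|\le k_2$ and $\|\mathbf q_1\|\le1$, this gives $\|\mathbf C-\mathbf I\|_F\le2\sqrt\eta+\|\bar\zeta\|+\|\mathbf q_1\|$. By the Schur complement formula and (3.2),
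$$\Phi(S)=\|\mathbf Q\|_F^2+\Psi(\mathbf C)\le\|\mathbf Q\|_F^2+\|\mathbf C-\mathbf I\|_F^2=O(\kappa N\delta^2).\qquad∎$$

Next, we show that hedging is costly. Write $\mathbf x_{\mathcal Y}$ for the $\mathcal Y$-part of a feature vector or feature sum. Put $b=2\delta\sqrt{\kappa k_2R}$, and say that $S$ *hedges* on $l$ if $|\mathbf x_{\mathcal Y}(S)_l|<b$.

**Lemma 5.2.** *If $S$ hedges on $h$ coordinates, then $\Phi(S)\ge h\delta^2/8$.*

*Proof.* Let $\mathbf Z$ be symmetric with operator norm at most $1/2$. Applying $\log\det\mathbf X\le\operatorname{tr}(\mathbf X-\mathbf I)$ to $\mathbf X=\mathbf A^{1/2}(\mathbf I-\mathbf Z)\mathbf A^{1/2}$ gives
$$\Psi(\mathbf A)\ge\operatorname{tr}(\mathbf Z\mathbf A)+\log\det(\mathbf I-\mathbf Z)\ge\operatorname{tr}(\mathbf Z(\mathbf A-\mathbf I))-\|\mathbf Z\|_F^2.\tag{5.3}$$

Let $a_{jl}\in\{0,1,2\}$ be the number of switches of $S$ with indices $(l,j)$, and let $s_{jl}$ be the sum of their signs. In every case,
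$$(a_{jl}-1)^2+s_{jl}^2=1.\tag{5.4}$$
Put $\bar s_l=\frac1p\sum_js_{jl}\in[-1,1]$ and $\bar y_l=\frac1{k_2}\sum_{\text{followers}\in S}y_l\in[-2,2]$.

Consider the $\mathcal Z\times\mathcal Z$ block of $\mathbf A(S)-\mathbf I$, and add $\mathbf z\mathbf z^T$ for each anchor missing from $S$. Let $\mathbf E$ retain the following parts of this matrix and their transposes, with zeros elsewhere:

- the block $\mathcal W\times\mathcal W$;
- the block $\mathcal W\times\mathcal U$;
- the entries $(\mathcal U_l,\mathcal V_l)$, which equal $\bar y_l/4-\delta\bar s_l$.

The sum of $\mathbf z\mathbf z^T$ over all switches is at most $2\beta p\,\mathbf I\preceq\mathbf I/4$. The three parts therefore have operator norms at most $\frac18$, $\frac14$ and $\frac12+\delta$, so $\mathbf E$ has operator norm at most 1.

Apply (5.3) with $\mathbf Z=\mathbf E/2$, padded with zeros. A missing anchor lowers the right side by $\mathbf z^T\mathbf Z\mathbf z\le\rho(\mathbf z)$, and by zero if it lies in $\mathcal Y$. Consequently,
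$$\Phi(S)\ge\frac14\|\mathbf E\|_F^2+\frac1{8R}\#\{\text{anchors in }\mathcal Y\text{ missing from }S\}.\tag{5.5}$$

To bound $\|\mathbf E\|_F$, fix $g$ and define a $p\times p$ matrix $\mathbf B$ by $B_{j,j+j'}=a_{jl}-1$ for $l=(g,j')$. The block $\mathcal W_g\times\mathcal W_g'$ has squared Frobenius norm
$$\beta^2\|\Pi\mathbf B\Pi\|_F^2\ge\beta^2\big(\|\mathbf B\|_F^2-\|\mathbf B\mathbf 1\|^2/p-\|\mathbf B^T\mathbf 1\|^2/p\big).$$
The block $\mathcal W_g\times\mathcal W_g$ equals $\beta\sum_j(\mathbf B\mathbf 1)_j\mathbf w_j\mathbf w_j^T$. Its squared norm is at least $\beta^2(1-2/p)\|\mathbf B\mathbf 1\|^2\ge\beta^2\|\mathbf B\mathbf 1\|^2/p$. The same holds for $\mathcal W_g'\times\mathcal W_g'$ with $\mathbf B^T$. Together, these blocks contribute at least $\beta^2\|\mathbf B\|_F^2$.

The column $\mathcal W_g\times\mathcal U_l$ equals $\beta\sum_js_{jl}\mathbf w_j$, with squared norm $\beta^2(\sum_js_{jl}^2-p\bar s_l^2)$. Adding all contributions and using (5.4), we obtain
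$$\|\mathbf E\|_F^2\ge\sum_l\Big[\delta^2(1-\bar s_l^2)+2(\bar y_l/4-\delta\bar s_l)^2\Big].$$
Each bracket is nonnegative and equals $\delta^2-\bar y_l^2/8+(\delta\bar s_l-\bar y_l/2)^2$.

Suppose that $S$ hedges on $l$. If an anchor of coordinate $\mathcal Y_l$ is missing, it contributes $1/(8R)\ge\delta^2/8$ to (5.5). Otherwise $\mathbf x_{\mathcal Y}(S)_l=\sqrt{\kappa k_2R}\,\bar y_l$, so $|\bar y_l|<2\delta$. The bracket is then at least $\delta^2/2$, which again contributes $\delta^2/8$. ∎

The last ingredient is a form of Assouad's argument. It applies to any fixed set of arms with standard Gaussian noise, any set $\mathcal Y$ of $N$ coordinates, any $\theta_0$ and any $b>0$.

**Lemma 5.3.** *Suppose that $\sum_{i\in S}\|\mathbf x_{\mathcal Y}(i)\|^2\le N\iota$ for every super arm. Let $\varepsilon=1/(8\sqrt{n\iota})$ and $\theta_\xi=\theta_0+\varepsilon\xi$ for $\xi\in\{\pm1\}^{\mathcal Y}$. Suppose that there are vectors $\hat\xi(S)\in[-1,1]^N$ such that, for all $S$ and $\xi$,*
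$$\max_Tf_{\theta_\xi}(T)-f_{\theta_\xi}(S)\ge\varepsilon b\big(N/4-\xi^T\hat\xi(S)\big).\tag{5.6}$$
*Then every learner has $\mathrm{Reg}(n)\ge Nb\sqrt{n/\iota}/64$ under some $\theta_\xi$.*

*Proof.* Let $P_\xi$ be the law of the interaction, and let $\xi^l$ be $\xi$ with entry $l$ negated. The chain rule gives $\sum_l\mathrm{KL}(P_\xi\|P_{\xi^l})\le2\varepsilon^2nN\iota$. By Pinsker's inequality and Cauchy–Schwarz, $\sum_l\mathrm{TV}(P_\xi,P_{\xi^l})\le N/8$.

Take $\xi$ uniform. Pairing $\xi$ with $\xi^l$ shows that $\mathbb E[\xi_l\hat\xi_l(S_t)]\le\mathbb E\,\mathrm{TV}(P_\xi,P_{\xi^l})$. By (5.6), every round has average regret at least $\varepsilon bN/8$. ∎

*Proof.* (Theorem 5.1) (a) Fix $\kappa$ small enough that Lemma 5.1 gives $\Phi\le N\delta^2/32$. We apply Lemma 5.3 to the instance of Section 5.1. We may take $\iota=2R$, because the anchors contribute at most $RN$ and the selected followers at most $2\kappa RN$. All $\theta_\xi$ lie in the unit ball, since $n\ge d$.

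Negating both coordinates $\mathcal U_l$ and $\mathcal Y_l$ permutes the arms, fixes $\theta_0$ and preserves determinants. Hence $F=\max_Tf_{\theta_\xi}(T)$ does not depend on $\xi$. Averaging over $\pm\xi$ also shows that $F\ge\max_Tf_{\theta_0}(T)$.

Suppose that $S$ hedges on at most $N/2$ coordinates. Let $\xi'$ be a sign vector of $\mathbf x_{\mathcal Y}(S)$. Let $\hat\xi(S)$ be $\xi'$ with the hedged coordinates set to zero. Then
$$F-f_{\theta_\xi}(S)\ge f_{\theta_{\xi'}}(S)-f_{\theta_\xi}(S)\ge\varepsilon b\big(\|\hat\xi(S)\|_1-\xi^T\hat\xi(S)\big),$$
which implies (5.6).

Otherwise, let $\hat\xi(S)=0$. Cauchy–Schwarz gives $\|\mathbf x_{\mathcal Y}(S)\|_1\le N\sqrt{k\iota}$. By (5.2) and Lemmas 5.1 and 5.2,
$$F-f_{\theta_\xi}(S)\ge\lambda N\delta^2/64-\varepsilon N\sqrt{k\iota}.$$
Since $b\le\sqrt{k\iota}$, this implies (5.6) whenever $n\ge256k/(\lambda\delta^2)^2$. That condition holds for large $C_0$, because $\lambda\delta^2\ge2^{-18}\min\{\lambda,1\}/k$.

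Lemma 5.3 and (5.1) now give
$$\mathrm{Reg}(n)\ge N\delta\sqrt{2\kappa k_2n}/64=\Omega\big(\sqrt{dkn\Gamma}\big).$$

(b) Since $1+d\tau\le2\max\{1,\Gamma\}$, part (a) leaves only the bound $\Omega(\sqrt{dkn})$ to prove. Take $k$ copies of each of $\pm\mathbf e_1,\dots,\pm\mathbf e_d$, which satisfy the width assumption. Use Lemma 5.3 with $\theta_0=0$, $N=d$, $\iota=k/d$ and $b=4k/d$.

The regularizer ignores signs. The regret of $S$ is thus $\varepsilon(k-\xi^T\mathbf x(S))\ge0$ plus its shortfall in the diversity term. If no axis holds more than $b$ arms of $S$, then (5.6) holds with $\hat\xi(S)=\mathbf x(S)/b$.

Otherwise, move one arm from the fullest axis to the emptiest. This multiplies the determinant by at least $(1-\frac d{4k})(1+\frac d{2k})\ge1+\frac d{8k}$. The shortfall is therefore at least $\lambda d/(32k)$, which exceeds $\varepsilon k$ for our $n$. So (5.6) holds with $\hat\xi(S)=0$. Lemma 5.3 gives $\mathrm{Reg}(n)\ge\sqrt{dkn}/16$. ∎

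## 6 Application: Minimax Regret of Diversified Recommendation

We now combine the two bounds. The minimax regret is the smallest worst-case regret of a learner over instances of dimension at most $d$.

**Corollary 6.1.** *For parameters as in Theorem 5.1, the minimax regret is $\tilde\Theta(\sqrt{dkn\Gamma})$ under both assumptions, and $\tilde\Theta(\sqrt{dkn(1+d\tau)})$ under the width assumption alone.*

*Proof.* Theorem 5.1 gives the lower bounds. For $\tau\le1/20$, we use Theorem 4.1, whose bound increases with the dimension. Its second term is absorbed because $n\ge k^3\ge dk/\Gamma$, taking $C_0\ge1$.

For $\tau>1/20$, both rates have order $d\sqrt{kn}$. We use [17, Theorem 4]: given an exact oracle, for rewards that are monotone and 1-Lipschitz in the $\ell_1$-norm of the selected scores, there is an algorithm with regret $\tilde O(d\sqrt{kn}+dk)$ with high probability. The reward (3.1) qualifies. The dependence on the failure probability is logarithmic, so taking it inversely proportional to $n$ times the range of $f$ gives the bound in expectation. ∎

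Table 1 lists the regimes. At the dividing value $\lambda=k/d$, the reward weighs the average score and the average log-eigenvalue comparably.

| Relation of $\lambda$ to $k/d$ | Range | Minimax regret |
|---|---|---|
| $\lambda\le k/d$ | $\lambda\le1$ | $d\sqrt{kn}$ |
| $\lambda\le k/d$ | $1\le\lambda\le d$ | $d\sqrt{kn/\lambda}$ |
| $\lambda\le k/d$ | $\lambda\ge d$ | $d^{3/2}\sqrt{kn}/\lambda$ |
| $\lambda\ge k/d$ | $d\le k\le d^2$ | $d^{3/2}\sqrt n$ |
| $\lambda\ge k/d$ | $k\ge d^2$ | $d^{5/2}\sqrt{n/k}$ |

Table 1: Rates under both assumptions, up to logarithmic factors. The previous upper bound is $d\sqrt{kn}$ in every row.

The experiments of [15] use $\lambda=0.5$, a weight at which the worst-case order does not improve. We finally show that no weight helps if the width assumption is dropped, or if the lists are short.

**Proposition 6.1.** *Fix $\lambda>0$, $k$ and $d\ge2$. For all large $n$, every learner has regret $\Omega(d\sqrt{kn})$ on some instance in each of these classes:*

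*(a) instances with an intercept, for any fixed $\sigma>0$;*

*(b) instances satisfying both assumptions, if $k\le d/2$ and $\sigma\le\sqrt{d/(kn)}$.*

*Proof.* Let $\eta=\sqrt{d/(kn)}$, and let $\mathbf y$ range over $\{\pm1\}^N$. For (a), take $N=d-1$ and $k$ copies of each $(\frac12,\eta\mathbf y)$. For (b), take $N=d-k$ and the arms $(\frac12\mathbf e_j,\eta\mathbf y)$ with $j\in[k]$. Both have an intercept. For large $n$, the second satisfies the width assumption whenever $\sigma\le\eta$.

Use Lemma 5.3 with $\theta_0=0$, $\iota=k\eta^2$, $b=k\eta$ and $\hat\xi(S)=\mathbf x_{\mathcal Y}(S)/b$. Then $\varepsilon=1/(8\sqrt d)$ and $\varepsilon b=\sqrt{k/n}/8$. Compare $S$ with the super arm whose arms all have $\mathbf y=\xi$. The latter gains $\varepsilon b(N-\xi^T\hat\xi(S))$ in score.

Its loss in diversity is $O(1/n)$, with a constant depending on the fixed parameters. In (a), all $k\times k$ Gram matrices agree up to $O(\eta^2)$. In (b), its smoothed Gram determinant is at least $(\sigma^2+\frac14)^k$, while Hadamard's inequality bounds that of $S$ by $(\sigma^2+\frac14+d\eta^2)^k$. Thus (5.6) holds for large $n$, and the regret is at least $N\sqrt{kn}/64$. ∎

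## 7 Conclusion

We determined, up to logarithmic factors, how the entropy regularizer of [15] changes the minimax regret. A large diversity weight and a long list are both needed to improve on $d\sqrt{kn}$. When both are present, no exploration bonus is required, and the leading term comes from the indivisibility of arms.

Our upper bound uses an exact oracle. Our lower bound uses exponentially many arms and a large, unoptimized constant $d_0$. The optimal rates for small catalogs and for short horizons remain open.
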